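# APPROXIMATING COPY NUMBER PHYLOGENIES WITH GENOME DOUBLING: ALGORITHMS AND NEARLY MATCHING LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

A sample of tumor cells usually lacks many of the ancestors that connect them. Reconstructing those ancestors from copy numbers is a directed Steiner tree problem on exponentially many states, and methods that allow genome doubling have relied on heuristics. We determine how well the problem can be approximated in polynomial time. Our algorithms assume that gaining and losing a set of loci cost the same, and they cover two event families: nested sets of loci with arbitrary costs, and chromosome segments at unit cost. If no observed count is zero, we find a phylogeny within a factor 7.5 of the optimum, for any number of cells, loci and doublings. If the cells show $h$ distinct patterns of zeros, the factor is $9.5h$. For unit-cost gains and losses affecting at most $s$ loci, we also achieve $s$ times a polylogarithmic factor. Both dependences are nearly optimal: unless P = NP, no polynomial-time algorithm achieves $h^{1-\epsilon}$ or $s^{1-\epsilon}$, or even $n^{1-\epsilon}$ for $n$ cells. The bound $n^{1-\epsilon}$ applies to the copy-number tree problem of El-Kebir et al. and to the multi-chromosome form of the event model of Pennington et al.

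## 1. INTRODUCTION

Tumors evolve in large part by changing how many copies of each gene they carry. Single genes are gained and lost, as are segments and chromosomes, and occasionally the entire genome doubles. Pennington et al.[14] showed that the order of such events can be studied by building a tree on the copy number states of single cells from one tumor. When the observed states can be connected by single events, an optimal tree spanning them is a minimum arborescence. When they cannot, unobserved states, or *Steiner nodes*, must be supplied. Pennington et al. supplied them greedily. They identified more robust Steiner node inference, and the extension beyond one gene and one chromosome, as directions for further work.

Much of the subsequent literature on copy number phylogenetics concerns these two directions. Chowdhury et al. treated single-gene events on many probes as a rectilinear Steiner problem,[5] and then added chromosome events, genome doubling and event-specific costs.[6,7] With doubling, their tree construction is heuristic. Schwarz et al.[18] introduced gains and losses of segments, under the rule that a count of zero can never rise again. Kaufmann et al.[12] added whole-genome events to this model and built trees by neighbor joining. Distances between two profiles have been studied in detail.[9,19] For the tree itself, El-Kebir et al.[10] proved NP-hardness in the segment model and gave an integer program. Schmidt et al.[16] relaxed the rule about zeros to obtain a more tractable model.

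These results leave open how close to the optimum an efficient method can come. Without doubling and without zeros the problem is undirected, so a minimum spanning tree is within a factor 2, and better constants are known for ordinary parsimony.[1] Doubling defeats that argument. It cannot be reversed, and two doubled cells may be cheaply related only through an unobserved ancestor of half their size. Approximation algorithms for general directed Steiner trees[3] have non-constant ratios and need the state graph explicitly. To our knowledge, neither a constant-factor guarantee with doubling nor a polynomial lower bound on the ratio was known.

**Our contributions:** We show that doubling costs only a constant factor, and that the serious obstacle is the erasure of many loci by one event. For nested or unit-cost segmental events, with equal costs for gain and loss, we give a 7.5-approximation when no observed count is zero (Theorem 2.1). The method proposes rounded halves, quarters and so on of the observed profiles as ancestors. It extends to a $9.5h$-approximation for data with $h$ patterns of zeros (Theorem 3.1). For unit-cost events on at most $s$ loci it gives a ratio of $s$ times a polylogarithmic factor (Theorem 3.2). We then prove that, unless P = NP, the exponents of $h$ and $s$ cannot be lowered (Theorem 3.3). In the worst case, therefore, no efficient method for the segment model does much better than joining each cell to the root separately.

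## 2. METHODS

Our method estimates the cost of relating each pair of observed profiles, finds a short closed walk through the profiles, and converts the walk into a phylogeny. This section defines the model and then analyzes each step.

### 2.1. Input Data

There are $d$ loci, arranged in order along chromosomes. A *profile* is a vector of $d$ nonnegative integer counts. The input is a set $X$ of $n$ observed profiles. Counts are written in unary and are at most $N$, where $N\ge2$. The healthy profile is $\rho=(2,\dots,2)$.

The *zero pattern* of a profile is the set of loci at which it vanishes. We let $h$ be the number of distinct zero patterns in $X$, including the empty pattern if it occurs. We write $\mathbf 1_S$ for the indicator vector of a set $S$ of loci, and $\mathbf 1$ for the all-ones vector.

### 2.2. Event Model

Let $\mathcal F$ be a family of sets of loci that contains every singleton. There are three kinds of event.

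- A *gain* on $S\in\mathcal F$ adds one to every nonzero count in $S$, at cost $w_S$.
- A *loss* on $S\in\mathcal F$ subtracts one from every nonzero count in $S$, at cost $w_S$.
- A *doubling* replaces $x$ by $2x$, at cost $\kappa$.

Costs are positive integers. Taking $\kappa$ sufficiently large excludes doubling. We call $\mathcal F$ *standard* in either of two cases.

- It is *nested*: any two of its sets are disjoint or comparable. The costs are arbitrary. An example is the family of genes, arms and chromosomes.
- It is *segmental*: it consists of all runs of consecutive loci within a chromosome, each with cost 1.

A *phylogeny* is a rooted tree whose nodes are labeled by profiles. The root has label $\rho$, each edge performs one event, and every member of $X$ labels some node. Its cost is the sum of the costs of its edges, and OPT is the minimum cost. When costs are proportional to negative log-probabilities, this is the criterion by which Pennington et al. select Steiner nodes. It omits their factor for observed frequencies, which unobserved states do not have.

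We *prune* a phylogeny by designating one node for each observed profile and deleting every node with no designated node at or below it.

We also use an auxiliary *reversible model*. There, gains and losses add $\pm\mathbf 1_S$ regardless of zeros, provided that no count becomes negative. The rest of this section assumes a standard family and treats two settings together, distinguished by a floor $f$:

- $f=1$: the main model, with no zero count in $X$;
- $f=0$: the reversible model, with any $X$.

Let $\Omega=\{z\in\mathbb Z^d: z\ge f\mathbf 1\}$. In both settings all labels of a pruned phylogeny lie in $\Omega$, and each gain or loss in it adds exactly $\pm\mathbf 1_S$. For $f=1$ this holds because a zero would be inherited by an observed profile.

### 2.3. Steiner Node Inference

For $a\in\mathbb R^d$ define

$$\|a\|=\min\Big\{\sum_S w_S|t_S| \;:\; \sum_S t_S\mathbf 1_S=a,\ t\in\mathbb R^{\mathcal F}\Big\}.$$

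This is a norm. We put $R=\|\rho\|$.

For the segmental family, pad both ends of each chromosome with a zero. Then $\|a\|$ is half the sum of the absolute differences between consecutive entries. Indeed, a segment changes exactly two differences, by opposite amounts, and positive differences can be paired with negative ones (compare Schmidt et al.[16]).

**Lemma 2.1.**

*(a) Given $z\in\Omega$ and a profile $z'$, one can find in polynomial time a sequence of gains and losses from $z$ to $z'$ of cost $\|z'-z\|$. We call it a* direct path.

*(b) Every integer vector $z\ge\mathbf 1$ satisfies $\|z-\mathbf 1\|\le\|z\|-R/2$.*

*(c) Given a rational vector $p\ge0$, one can find in polynomial time a point of $\Omega$ nearest to $p$ in this norm.*

**Proof.** (a) In a suitable order of the loci, all sets of $\mathcal F$ are intervals. Their incidence matrix is therefore totally unimodular.[17] The linear program defining $\|z'-z\|$ thus has an integer optimum $t$ with polynomially bounded entries. Perform all the gains prescribed by $t$, and then all the losses. Each count first rises and then falls to its final value, so no loss meets a zero. When $f=1$, no gain meets a zero either.

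(b) In the segmental case, subtracting $\mathbf 1$ reduces the two boundary differences of each chromosome by one and leaves the others unchanged. In the nested case, take an integer optimum $t$ for $z$. The sets with $t_S>0$ cover all loci, so the maximal ones partition the loci. Lowering their coefficients by one gives a representation of $z-\mathbf 1$ and saves at least $\|\mathbf 1\|=R/2$.

(c) Let $z$ be a nearest point, and let $t$ be an optimal representation of $z-p$. If $t_S\le-1$, then $z+\mathbf 1_S$ would be nearer. Hence every $t_S>-1$.

If $t_S\ge1$, then $z-\mathbf 1_S$ is nearer and must lie outside $\Omega$. So some locus $l\in S$ has $z_l=f$, and $\sum_{S'\ni l}t_{S'}=f-p_l\le1$. This gives $t_S\le|\mathcal F|$. Consequently $|z_l-p_l|\le|\mathcal F|^2$ at every locus, which leaves polynomially many candidates for each error $z_l-p_l$.

In the segmental case each term of the objective involves two consecutive errors, so dynamic programming along each chromosome finds the optimum.

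In the nested case put $c_S=\sum_{S'\supseteq S}t_{S'}$. The objective is $\sum_S w_S|c_S-c_{S^+}|$, where $S^+$ is the smallest member properly containing $S$, and $c_{S^+}=0$ if there is none. The singleton values are the errors, $c_{\{l\}}=z_l-p_l$. We may assume that every $c_S$ is zero or a singleton value. All variables sharing any other value can be moved together, without increasing the objective, until they meet another variable or zero. Dynamic programming on the inclusion forest now finds the optimum. □

For $x\in X\cup\{\rho\}$ and $k\ge0$, let $x^{(k)}$ be a point of $\Omega$ nearest to $2^{-k}x$. These *rounded halves* are our candidates for ancestors of $x$. Define

$$r_k(x)=\|2^{-k}x-x^{(k)}\|,\qquad M_i(x)=\sum_{k=1}^{i}r_k(x).$$

Note that $x^{(0)}=x$ and $r_0(x)=0$. The next lemma shows that any lineage must pay for these rounding errors.

**Lemma 2.2.** *Suppose that a path in a pruned phylogeny descends from label $u$ to $x\in X\cup\{\rho\}$. If it contains $i$ doublings, and its gains and losses have total cost $A$, then*

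$$M_i(x)+\|2^{-i}x-u\|\le A.$$

**Proof.** Put $z_0=x$. For $1\le k\le i$, let $z_k$ be the label just before the $k$-th doubling counted from the end. Let $A_k$ be the cost of the path from $2z_{k+1}$ to $z_k$ for $k<i$, and let $A_i$ be the cost from $u$ to $z_i$.

Write $e_k=\|2^{-k}x-z_k\|$. Then $e_0=0$ and $e_k\ge r_k(x)$. For $k<i$,

$$2e_{k+1}=\|2^{-k}x-2z_{k+1}\|\le e_k+A_k.$$

Summing over $k<i$ gives $\sum_{k=1}^i e_k+e_i\le\sum_{k<i}A_k$. Finally, $\|2^{-i}x-u\|\le e_i+A_i$. □

Define a *hop of type $(i,j)$* from $x$ to $y$ to have length

$$\delta_{ij}(x,y)=M_i(x)+M_j(y)+\|2^{-i}x-2^{-j}y\|+(i+j)\kappa .$$

Suppose that $x$ and $y$ lie $i$ and $j$ doublings below their last common ancestor in a pruned phylogeny. Applying Lemma 2.2 on both sides gives

$$\delta_{ij}(x,y)\le\text{the cost of the tree path between }x\text{ and }y.\tag{1}$$

We have $\delta_{i+1,j}-\delta_{ij}\ge\kappa-2^{-i-1}\|x\|$, and similarly in $j$. A shortest hop can therefore be found among the types $i,j\le K$, where

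$$K=\Big\lceil\log_2\max_{x\in X\cup\{\rho\}}\|x\|\Big\rceil.$$

We also need an estimate of how many doublings a profile has undergone. Let $\nu(x)$ be the least integer $k\ge0$ with $2^{-k}\|x\|<4R/3$. Then $\nu(\rho)=0$ and $\nu(x)\le K$. A hop is *aligned* if $\nu(x)-i=\nu(y)-j\ge0$. Any two profiles are joined by at least one aligned hop.

### 2.4. Tree Inference

A hop is not a legal evolutionary path, because it halves a genome and passes through fractional profiles. Algorithm 2.1 repairs a whole walk of hops at once. Whenever the walk descends to a lower level of doubling, the algorithm branches from the most recent node that it built at that level. The resulting geometric charging over levels resembles that used for multicast trees with several grades of service.[4]

---

**Algorithm 2.1** Converting a walk into a phylogeny

*Input:* a walk $\rho=x_0,x_1,\dots,x_T$ whose $t$-th hop has type $(i_t,j_t)$.

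1. Set $\lambda_0=b_0=0$. For $t\ge1$ set $b_t=\lambda_{t-1}-i_t$ and $\lambda_t=b_t+j_t$.
2. For each $t$ and each integer $\ell$ with $b_t\le\ell\le\lambda_t$, create a node $(t,\ell)$ labeled $x_t^{(\lambda_t-\ell)}$. The root is $(0,0)$.
3. For $b_t\le\ell<\lambda_t$, join $(t,\ell)$ to $(t,\ell+1)$ by a doubling followed by a direct path.
4. For each $t\ge1$, let $t^-$ be the largest index below $t$ with $b_{t^-}\le b_t$. If it exists, join $(t^-,b_t)$ to $(t,b_t)$ by a direct path.
5. If it does not exist, join a node labeled $f\mathbf 1$ to $(t,b_t)$ by a direct path. This extra node is created at most once, and the root is joined to it by a direct path.

---

**Lemma 2.3.** *Consider a closed walk from $\rho$ of length $D$ that visits all of $X$. Applied to the walk or to its reverse, Algorithm 2.1 produces a phylogeny. The cheaper of the two costs at most $2D+E$, where $E=R/2$ if $f=1$ and $E=2R$ if $f=0$. If all hops are aligned, one may take $E=0$.*

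**Proof.** The node used in step 4 exists, because $b_{t^-}\le b_t\le b_{t^-+1}\le\lambda_{t^-}$. The node $(t,\lambda_t)$ has label $x_t$. The output is therefore a phylogeny.

Put

$$p_t=2^{-\lambda_t}x_t,\qquad g_t=\|2^{-i_t}x_{t-1}-2^{-j_t}x_t\|.$$

Then $p_0=\rho$ and $\|p_t-p_{t-1}\|=2^{-b_t}g_t$. The label of $(t,\ell)$ is at distance $r(t,\ell):=r_{\lambda_t-\ell}(x_t)$ from $2^\ell p_t$. By the triangle inequality, a connection in step 3 costs at most

$$\kappa+2r(t,\ell)+r(t,\ell+1),\tag{2}$$

and a connection in step 4 costs at most

$$r(t^-,b_t)+r(t,b_t)+\sum_{u=t^-+1}^{t}2^{b_t-b_u}g_u.\tag{3}$$

In step 5, $b_t$ is smaller than all earlier values, so $b_t\le-1$. The label $z$ of $(t,b_t)$ satisfies

$$\|z\|\le r(t,b_t)+\sum_{u=1}^{t}2^{b_t-b_u}g_u+2^{b_t}R.\tag{4}$$

If $f=1$, Lemma 2.1(b) bounds $\|z-\mathbf 1\|$ by the right side of (4) without its last term, and reaching $\mathbf 1$ from the root costs $R/2$. If $f=0$, the last terms of (4) sum to at most $R$ over all uses of step 5, and reaching $0$ from the root costs $R$. This accounts for $E$. If all hops are aligned, then $\lambda_t=\nu(x_t)$ and $b_t\ge0$, so step 5 is never used.

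We now total the other terms. A node is the source of at most one connection in step 4: if $t_1<t_2$ and $b_{t_1}=b_{t_2}$, then $t_2^-\ge t_1>t_1^-$. Each error $r(t,\ell)$ is thus counted at most four times. It is counted once for the incoming connection, twice for an outgoing doubling, and once as a source in step 4.

The term $g_u$ occurs in (3) or (4) for an index $t\ge u$ only if $b_t<b_v$ for all $u\le v<t$. For fixed $u$, these values $b_t$ are distinct integers, each at most $b_u$. The coefficients of $g_u$ therefore sum to less than 2.

The phylogeny consequently costs at most

$$\sum_t\big(4M_{j_t}(x_t)+j_t\kappa+2g_t\big)+E.$$

The reversed walk gives the same bound with $M_{i_t}(x_{t-1})$ and $i_t$ in place of $M_{j_t}(x_t)$ and $j_t$. The average of the two bounds is at most $2D+E$. □

The complete method uses Christofides' algorithm,[8] which finds in polynomial time a tour of a finite metric space at most $3/2$ times as long as the shortest.

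---

**Algorithm 2.2** Phylogeny inference with genome doubling

1. Compute $x^{(k)}$ for all $x\in X\cup\{\rho\}$ and $0\le k\le K$.
2. Form two complete graphs on $X\cup\{\rho\}$. Weight each edge of the first by the shortest hop between its ends, and each edge of the second by the shortest aligned hop.
3. For each graph, run Christofides' algorithm on its shortest-path metric. Expand the tour into a closed walk of hops starting at $\rho$.
4. Apply Algorithm 2.1 to both directions of both walks, and return the cheapest result.

---

**Theorem 2.1.** *For a standard family, Algorithm 2.2 runs in polynomial time. If no observed count is zero, it returns a phylogeny of cost at most $7.5\,\mathrm{OPT}$. In the reversible model it achieves ratio 12 on every input.*

**Proof.** The running time follows from Lemma 2.1, since $K$ is polynomial in the input length.

Take a pruned optimal phylogeny and visit its root and designated nodes in depth-first order, returning to the root. The tree paths between consecutive visits use each edge twice. By (1), the first graph has a tour of length at most $2\,\mathrm{OPT}$, so the walk found in it has length at most $3\,\mathrm{OPT}$. Lemma 2.3 gives a phylogeny of cost at most $6\,\mathrm{OPT}+E$. If $\mathrm{OPT}\ge R/3$, this proves both ratios.

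Suppose instead that $\mathrm{OPT}<R/3$. If a designated node with label $x$ lies $k$ doublings below the root, Lemma 2.2 gives $\|2^{-k}x-\rho\|<R/3$. Hence

$$2R/3<2^{-k}\|x\|<4R/3,$$

and so $k=\nu(x)$. All hops in the depth-first tour are then aligned. The walk found in the second graph has length at most $3\,\mathrm{OPT}$, and Lemma 2.3 gives cost at most $6\,\mathrm{OPT}$. □

## 3. RESULTS AND ANALYSIS

We now return to the main model and allow zeros in the data. We give two upper bounds and then show that each is nearly optimal in its leading parameter.

### 3.1. Few Zero Patterns

**Theorem 3.1.** *For a standard family, a phylogeny of cost at most $9.5h\cdot\mathrm{OPT}$ can be found in polynomial time.*

**Proof.** Fix a zero pattern $Z$ occurring in $X$. We first show that $\|\mathbf 1_Z\|\le\mathrm{OPT}$.

In an optimal phylogeny, take the path to a profile with pattern $Z$. Let $\mathcal G$ be the sets on which this path gains or loses. Loci that belong to the same members of $\mathcal G$ end with equal counts, and loci that belong to none are outside $Z$.

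In the segmental case, every jump of the padded vector $\mathbf 1_Z$ therefore lies at an end of a member of $\mathcal G$. This gives $\|\mathbf 1_Z\|\le|\mathcal G|\le\mathrm{OPT}$.

In the nested case, let $\varphi(S)\in\{0,1\}$ be the common value of $\mathbf 1_Z$ on the loci whose smallest containing member of $\mathcal G$ is $S$. Choose it arbitrarily if there are no such loci. Let $S^+$ be the next larger member of $\mathcal G$, with $\varphi(S^+)=0$ if there is none. Then

$$\mathbf 1_Z=\sum_{S\in\mathcal G}\big(\varphi(S)-\varphi(S^+)\big)\mathbf 1_S,$$

so $\|\mathbf 1_Z\|\le\sum_{S\in\mathcal G}w_S\le\mathrm{OPT}$.

By Lemma 2.1(a), we can reach $\rho-2\cdot\mathbf 1_Z$ at cost at most $2\,\mathrm{OPT}$. If $Z$ contains every locus, this is the only profile with pattern $Z$.

Otherwise, keep the profiles with pattern $Z$ and discard the loci in $Z$. Replace each $S\in\mathcal F$ by $S\setminus Z$, retaining the cheapest cost among duplicates. The reduced instance has a standard family and no zeros. Its optimum is at most OPT, because restricting the labels of a phylogeny to the remaining loci gives a phylogeny of no greater cost. Theorem 2.1 solves it at cost at most $7.5\,\mathrm{OPT}$. The solution can be attached at $\rho-2\cdot\mathbf 1_Z$, since no event changes a zero. Doing this for each of the $h$ patterns proves the theorem. □

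### 3.2. Narrow Events

**Theorem 3.2.** *Suppose that every set in $\mathcal F$ has cost 1 and at most $s$ loci. The family need not be standard, and $\kappa$ is arbitrary. Then a phylogeny of cost*

$$O\big(s\,\log(2n)\,\log(Nd)\big)\cdot\mathrm{OPT}$$

*can be found in polynomial time.*

**Proof.** We work first in the reversible model with single-locus events, whose norm is the $\ell_1$ norm. Each original gain or loss can be simulated by at most $s$ such events. Theorem 2.1 therefore gives a reversible phylogeny of cost $C\le12s\,\mathrm{OPT}$. We modify it in three stages. A *piece* is a component that remains when the doubling edges are removed.

*Stage 1: limiting doublings along a lineage.* Call a piece entered by a doubling $z\to2z$ *costly* if its own cost is at least $\|z\|/2$. Every label has norm at least $R-C$. If a costly piece exists, then $2C\ge R-C$, so $R\le3C$.

In that case, join the root to a node labeled $0$, at cost $R$. Replace the doubling into each costly piece by a direct path from that node. The path costs $2\|z\|$, at most four times the cost of the piece. Whether or not there are costly pieces, prune the result, and let $C'\le8C$ be its cost.

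For each remaining doubling $z\to2z$, we have $z\ne0$, and all labels in the piece that it enters have norm greater than $\frac32\|z\|$. Every leaf has norm at most $Nd$. Thus each lineage contains at most $L=\log_{3/2}(Nd)$ doublings.

*Stage 2: preserving loci that are needed later.* Consider a doubling edge $e$ from $z$ to $2z$. Form $z_e$ from $z$ by raising a zero count to 1 whenever that locus is positive somewhere below $e$. Each raised locus has a gain below $e$, and each gain lies below at most $L$ doublings. Hence

$$\sum_e\|z_e-z\|\le LC'.\tag{5}$$

The support of $z_e$ is exactly the set of loci that are positive somewhere below $e$.

Give each piece a *start*. This is $\rho$ for the root piece, and $2z_e$ for the piece entered by $e$. Its *targets* are its designated profiles, together with $z_{e'}$ for each doubling edge $e'$ leaving it. A piece has at most $n$ targets, and the support of each is contained in the support of the start.

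List the start and then the targets in depth-first order. Let $\Lambda$ be the sum of the distances between consecutive entries. Before counts are raised, this sum is at most twice the cost of the piece. Raising $z$ to $z_e$ affects at most two distances as a target, and one doubled distance as a start. By (5), the values of $\Lambda$ sum over all pieces to at most $(2+4L)C'$.

*Stage 3: rebuilding each piece.* Split its target list recursively into nearly equal halves. Label each resulting range $I$ by the coordinatewise maximum $m_I$ of its targets. Join the start to the label of the full range, and join each range to its two halves, moving every count monotonically by single-locus events. No zero is ever raised, so these paths are legal in the main model.

The first connection costs at most $\Lambda$. Joining a range $I$ to its halves $I'$ and $I''$ costs $\|m_{I'}-m_{I''}\|$, which is at most the sum of the consecutive distances within $I$. Each depth of the recursion therefore costs at most $\Lambda$.

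Finally, reconnect the pieces by the doublings $z_e\to2z_e$. The result is a phylogeny in the main model of cost at most

$$C'+(1+\lceil\log_2n\rceil)(2+4L)C'.$$

Since $C'\le96s\,\mathrm{OPT}$, the theorem follows. □

### 3.3. Limits of Approximation

Our lower bound covers the main model and also the events of Pennington et al.,[14] extended to several chromosomes. In that model a profile records a count for each chromosome and for each gene on it, all initially 2. An event does one of the following:

- changes one gene count by one;
- doubles all counts;
- lowers one chromosome count by one and removes any numbers of copies of the genes on that chromosome.

**Theorem 3.3.** *Fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm approximates OPT within a factor $n^{1-\epsilon}$ in either of the following settings.*

*(a) The main model with unit-cost gains and losses on single loci and whole chromosomes, or on all segments. Doubling may have any cost or be forbidden, and observed counts may be restricted to $\{0,1,2\}$. Ratios $h^{1-\epsilon}$ and $s^{1-\epsilon}$, where $s$ is the largest size of a set in $\mathcal F$, are likewise impossible.*

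*(b) The multi-chromosome model of Pennington et al., with any fixed positive costs for its four event types. Observed counts may be restricted to $\{1,2,3\}$.*

We use two published results about a graph on $m$ vertices with chromatic number $\chi$.

- For every fixed $\eta>0$, approximating $\chi$ within $m^{1-\eta}$ is NP-hard. This is Zuckerman's[20] derandomization of a theorem of Feige and Kilian.[11]
- The fractional chromatic number satisfies $\chi_f\ge\chi/(1+\ln m)$, by Lovász.[13]

Encoding coloring by conflicting partial assignments, and taking a graph product before the reduction, are ideas familiar from hardness results in learning theory.[2,15]

**Proof.** Let $G$ be a graph with $m$ vertices and at least one edge, and orient its edges arbitrarily. Set $k=\lceil6/\epsilon\rceil$. We create one observed profile for each $k$-tuple $u$ of vertices, and write $n=m^k$.

A *block* is a pair consisting of an index $i\le k$ and an edge $(a,b)$. There are $q\le km^2$ blocks. At this block, the tuple $u$ *demands* $+$ if $u_i=a$, demands $-$ if $u_i=b$, and is otherwise *indifferent*. Let $\tau$ be the smallest number of vectors in $\{+,-\}^q$ such that each tuple has all its demands met by one of them. Then $\tau\ge2$, and

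$$\Big(\frac{\chi}{1+\ln m}\Big)^k\le\tau\le\chi^k\le n.\tag{6}$$

For the upper bound, tuples with the same sequence of colors in a proper coloring make no conflicting demands.

For the lower bound, linear programming duality gives nonnegative vertex weights of total $\chi_f$ under which each independent set has weight at most 1. Give a tuple the product of the weights of its entries. The tuples satisfied by one vector lie in a product of independent sets, so their total weight is at most 1. Therefore $\tau\ge\chi_f^k$.

In each setting we will construct an instance satisfying

$$c_1n\tau\le\mathrm{OPT}\le c_2qn\tau\tag{7}$$

for positive constants $c_1,c_2$.

*Setting (a).* Each block is a chromosome with $2n$ loci, grouped into $n$ adjacent pairs. In the profile of $u$, every pair of the block has counts $(2,1)$ if $u$ demands $+$, counts $(1,2)$ if it demands $-$, and counts $(0,0)$ if it is indifferent.

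For the upper bound, build each of the $\tau$ covering vectors from the root by $qn$ single-locus losses. From a vector that meets the demands of $u$, reach the profile of $u$ by two whole-chromosome losses on each indifferent block. The total cost is at most $qn\tau+2qn\le2qn\tau$.

For the lower bound, take any phylogeny and give each pair a *memory* at each node. If the pair is not $(0,0)$, its memory is $+$ when the first count exceeds the second, and $-$ otherwise. If the pair is $(0,0)$, it keeps the memory that it had at the parent node.

An event that treats the two loci of a pair alike does not change its memory. Indeed, gain and doubling are strictly increasing maps on counts that fix 0. A loss merges only the counts 0 and 1, and in that case it produces $(0,0)$. A run of consecutive loci separates at most two pairs. Thus each gain or loss changes at most two memories, and a doubling changes none.

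Fix $j\le n$, and consider the vector formed by the memories of the $j$-th pairs of all $q$ blocks. At a node labeled by the profile of $u$, this vector meets the demands of $u$. It therefore takes at least $\tau$ values on the tree and changes on at least $\tau-1$ edges. Summing over $j$ gives

$$\mathrm{OPT}\ge n(\tau-1)/2\ge n\tau/4.$$

*Setting (b).* Each block is a chromosome carrying $n$ genes. A demand $+$ is represented by chromosome count 2 and all gene counts 3. A demand $-$ is represented by chromosome count 2 and all gene counts 2. Indifference is represented by all counts equal to 1. We add $n^2$ further chromosomes, each with one gene, whose counts equal 2 in every observed profile.

Each covering vector is reached by at most $qn$ gene gains. Each observed profile is then reached by at most $q$ chromosome losses. This gives the upper bound in (7).

Now take a pruned phylogeny. If it contains a doubling, then on the path to some observed profile each added chromosome must undergo a loss. The phylogeny then has at least $n^2\ge n(\tau-1)$ events.

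If it contains no doubling, chromosome counts never increase. While the chromosome of a gene has count 2, let the memory of that gene be $+$ if its count is 3, and $-$ otherwise. Once the chromosome count falls, freeze the memory. Only an event on that single gene can change it. For each $j$, the memories of the $j$-th genes of the blocks take at least $\tau$ values on the tree, as before. There are again at least $n(\tau-1)$ events, proving (7).

*Completing the reduction.* Both instances have polynomial size and at most $n$ distinct profiles. Suppose that we can compute $A$ with $\mathrm{OPT}\le A\le n^{1-\epsilon}\mathrm{OPT}$. Put

$$\hat\chi=(1+\ln m)\big(A/(c_1n)\big)^{1/k}.$$

By (6) and (7),

$$\chi\le\hat\chi\le(1+\ln m)(c_2q/c_1)^{1/k}\,m^{1-\epsilon}\chi.$$

Since $q^{1/k}=O(m^{\epsilon/3})$, the right side is at most $m^{1-\epsilon/2}\chi$ for all large $m$. This implies P = NP.

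In setting (a) we have $h\le n$ and $s=2n$. The claims about $h$ and $s$ follow by decreasing $\epsilon$. □

The ratio $n^{1-\epsilon}$ in part (a) remains impossible if all blocks are concatenated into one chromosome and every segment is allowed, since the same proof applies. The upper bound in (7) uses no count above 2. The result therefore covers the copy-number tree problem of El-Kebir et al.,[10] including its cap on ancestral counts. For that problem, joining every profile to the root by its own shortest path gives ratio $n$, so the exponent is optimal.

## 4. DISCUSSION

We have located the main obstacle to approximating copy number phylogenies. For the standard families with unit-cost gains and losses, the ratio

$$O\big(\min\{h,\ s\log(2n)\log(Nd)\}\big)$$

is attainable in polynomial time, and $\min\{h,s\}^{1-\epsilon}$ is not unless P = NP. Without zeros the ratio is constant, however many doublings occur.

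The proofs explain why the two irreversible processes behave so differently. A doubling leaves its ancestor recoverable up to rounding, and Lemma 2.2 shows that every phylogeny pays for that rounding. A wide deletion can erase a long history at almost no cost. The affected cell then fits many incompatible ancestors, and choosing ancestors that serve many cells at once is as hard as graph coloring. The flexible chromosome loss of Pennington et al. has the same effect even when no count reaches zero. This distinction gives theoretical support to models that relax the treatment of zeros,[16] and suggests that data sets with many different deletion patterns deserve particular care.

The results have several limitations. They are worst-case statements about event cost, and they do not show that a low-cost tree is the true one. The lower bound needs many loci, so it says nothing about an assay with two probes. The algorithms place no upper limit on ancestral counts. If the costs of gaining and losing a set differ by a factor of at most $\alpha$, using the smaller cost preserves Theorems 2.1 and 3.1 with an additional factor $\alpha$, provided that the resulting family is standard.

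Two questions seem the most useful to pursue. One is whether single-locus events with irreversible zeros admit a constant ratio, where Theorem 3.2 gives a polylogarithmic one. The other is whether the constant-factor guarantee extends to arbitrary segment costs, which would allow a separate rate to be learned for every segment.

## References

1. Alon N, Chor B, Pardi F, Rapoport A. Approximate maximum parsimony and ancestral maximum likelihood. *IEEE/ACM Trans Comput Biol Bioinform* 2010; **7**: 183–187.
2. Chalermsook P, Laekhanukit B, Nanongkai D. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. *Proc IEEE FOCS* 2014: 444–453.
3. Charikar M, Chekuri C, Cheung T, Dai Z, Goel A, Guha S, Li M. Approximation algorithms for directed Steiner problems. *J Algorithms* 1999; **33**: 73–91.
4. Charikar M, Naor J, Schieber B. Resource optimization in QoS multicast routing of real-time multimedia. *IEEE/ACM Trans Netw* 2004; **12**: 340–348.
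5. Chowdhury SA, Shackney SE, Heselmeyer-Haddad K, Ried T, Schäffer AA, Schwartz R. Phylogenetic analysis of multiprobe fluorescence in situ hybridization data from tumor cell populations. *Bioinformatics* 2013; **29**: i189–i198.
6. Chowdhury SA, Shackney SE, Heselmeyer-Haddad K, Ried T, Schäffer AA, Schwartz R. Algorithms to model single gene, single chromosome, and whole genome copy number changes jointly in tumor phylogenetics. *PLoS Comput Biol* 2014; **10**: e1003740.
7. Chowdhury SA, Gertz EM, Wangsa D, Heselmeyer-Haddad K, Ried T, Schäffer AA, Schwartz R. Inferring models of multiscale copy number evolution for single-tumor phylogenetics. *Bioinformatics* 2015; **31**: i258–i267.
8. Christofides N. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, 1976.
9. Cordonnier G, Lafond M. Comparing copy-number profiles under multi-copy amplifications and deletions. arXiv:2002.11271, 2020.
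10. El-Kebir M, Raphael BJ, Shamir R, Sharan R, Zaccaria S, Zehavi M, Zeira R. Complexity and algorithms for copy-number evolution problems. *Algorithms Mol Biol* 2017; **12**: 13.
11. Feige U, Kilian J. Zero knowledge and the chromatic number. *J Comput Syst Sci* 1998; **57**: 187–199.
12. Kaufmann TL, Petkovic M, Watkins TBK, et al. MEDICC2: whole-genome doubling aware copy-number phylogenies for cancer evolution. *Genome Biol* 2022; **23**: 241.
13. Lovász L. On the ratio of optimal integral and fractional covers. *Discrete Math* 1975; **13**: 383–390.
14. Pennington G, Smith CA, Shackney S, Schwartz R. Expectation-maximization method for reconstructing tumor phylogenies from single-cell data. *Proc Computational Systems Bioinformatics Conference* 2006: 371–380.
15. Pitt L, Valiant LG. Computational limitations on learning from examples. *J ACM* 1988; **35**: 965–984.
16. Schmidt H, Sashittal P, Raphael BJ. A zero-agnostic model for copy number evolution in cancer. *PLoS Comput Biol* 2023; **19**: e1011590.
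17. Schrijver A. *Theory of Linear and Integer Programming*. Wiley, Chichester. 1986.
18. Schwarz RF, Trinh A, Sipos B, Brenton JD, Goldman N, Markowetz F. Phylogenetic quantification of intra-tumour heterogeneity. *PLoS Comput Biol* 2014; **10**: e1003535.
19. Zeira R, Zehavi M, Shamir R. A linear-time algorithm for the copy number transformation problem. *J Comput Biol* 2017; **24**: 1179–1194.
20. Zuckerman D. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput* 2007; **3**: 103–128.
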